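# Which Explosive Roots Can a Non-Explosive Linear CAViaR Model Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hecq and Sun (2021) state that a linear CAViaR process can be non-explosive only if the autoregressive function of each conditional quantile has all its roots outside the unit circle. First-order examples show that this asks too much. This paper determines the strongest true condition on that function. We assume non-crossing quantiles, continuous coefficients, an integrable intercept and a stable recursion in the lagged quantiles. The roots inside the unit circle, if there are any, must then have three properties. Exactly one is positive. None is closer to the origin than that one. If $d$ of them share the smallest modulus, the whole collection is invariant under rotation by $2\pi/d$. Conversely, every autoregressive function with these properties occurs in a non-explosive model of sufficiently high order, at all but an arbitrarily small fraction of the quantile levels. We also show that the explosive levels form an interval reaching an end of $(0,1)$, and we prove a sharp restriction on moments and a lower bound on the lag order.

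## 1 Introduction

A value at risk forecast is a conditional quantile. The CAViaR models of Engle and Manganelli (2004) let this quantile depend on its own lags and on past returns, and they include the quantile autoregressions of Koenker and Xiao (2006). Standard inference in these models presupposes a stable data generating process (DGP). It is therefore useful to know which fitted coefficients are compatible with stability.

The literature offers three kinds of conditions.

*(i)* Conditions on Lyapunov exponents or on moments of random matrices use the coefficients at all quantile levels together (Bougerol and Picard, 1992; Koenker and Xiao, 2006; Ogura and Martin, 2014).

*(ii)* Uniform contraction gives sufficient conditions (Ando, Hoshino and Tsay, 2026).

*(iii)* Root conditions look at one quantile level at a time. In the paper that introduces their adaptive random bandwidth, Hecq and Sun (2021, Section 2.1) attach an autoregressive function $g_\tau$ to each level $\tau$. They state that non-explosiveness requires its roots to lie outside the unit circle. Gao, Liu and Peng (2026) assume a similar condition for quantile vector autoregressions.

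The third kind is attractive because quantile regressions are estimated one level at a time. It is known, however, that a stationary first-order quantile autoregression can have a slope above one at some levels (Koenker and Xiao, 2006). So the root condition is not necessary as stated. This paper asks how much of it can be saved.

Under Assumptions 1 and 2 below, we give a complete answer. Theorem 1 imposes three restrictions on the roots of $g_\tau$, for all lag orders. Theorem 2 constructs a non-explosive DGP for every function that meets them. Hence no stronger condition on $g_\tau$ holds for all orders. For instance, $(1-1.01x)(1-1.02x)$ cannot occur at even one level of a non-explosive DGP. The far more explosive $(1-3x)(1-2x+4x^2)$ can occur at 99% of the levels of a stationary one. The restrictions come from the requirement that quantiles do not cross, whose strength in linear quantile autoregression was pointed out by Fan and Fan (2006).

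The closest mathematical results are the following.

- The three restrictions are those obeyed by the roots of $1-k(x)$ when $k$ has nonnegative coefficients, as in classical renewal and Perron–Frobenius theory. Our slopes may have any signs.
- Non-crossing quantiles give rise to an invariant cone, which makes the spectral radius an eigenvalue (Vandergraft, 1968). An invariant cone by itself still allows further positive eigenvalues and irrational rotations. Theorem 1 excludes both among the explosive roots.
- Roitman and Rubinstein (1992), as corrected by Benvenuti and Farina (2017), characterize the polynomials that have a multiple of the form $1-k(x)$; see also Handelman (1992). We need a multiplier that adds no explosive roots. Lemma 10 shows that, when the only positive root is simple and strictly closest to the origin, the added roots can be placed outside any given disc.

To our knowledge, neither the characterization nor this refinement has appeared before. The results concern the stability analysis of Hecq and Sun, and not their bandwidth method.

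Section 2 sets out the model. Section 3 states the results, Section 4 gives examples and Section 5 concludes. The proofs are in the appendices.

## 2 The linear CAViaR model

Let $u_0,u_1,\ldots$ be i.i.d. $\mathcal U(0,1)$. The DGP studied by Hecq and Sun (2021) is, for $t\ge0$ and $u\in(0,1)$,

$$
y_t=f_t(u_t),\qquad f_t(u)=\beta_0(u)+\sum_{i=1}^q\beta_i(u)f_{t-i}(u)+\sum_{j=1}^r\beta_{q+j}(u)\,y_{t-j}. \tag{1}
$$

The initial values are nonrandom. The autoregressive function at level $u$ is

$$
g_u(x)=1-\frac{B_u(x)}{A_u(x)},\qquad A_u(x)=1-\sum_{i=1}^q\beta_i(u)x^i,\qquad B_u(x)=\sum_{j=1}^r\beta_{q+j}(u)x^j .
$$

### 2.1 Assumptions

**Assumption 1.** The slopes $\beta_1,\ldots,\beta_{q+r}$ are continuous on $[0,1]$. For every $u\in[0,1]$, the polynomial $A_u$ has no root in $|x|\le1$. The intercept $\beta_0$ and the initial curves $f_{-1},\ldots,f_{-q}$ are continuous and integrable on $(0,1)$.

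**Assumption 2.** Each $f_t$, $t\ge0$, is almost surely nondecreasing in $u$, and $f_0$ is strictly increasing.

The condition on $A_u$ makes the quantile recursion forget its starting value. It is automatic for quantile autoregressions. For $q=1$ it is the first condition of Hecq and Sun, $|\beta_1|<1$. Assumption 2 is their monotonicity requirement, which makes $f_t$ the conditional quantile function of $y_t$.

We call the DGP **non-explosive** if $e^{-\varepsilon t}y_t\to0$ in probability for every $\varepsilon>0$. This allows unit roots and polynomial trends. A causal stationary solution with $\mathbb E\log^+|y_t|<\infty$ is covered by conditioning on its past, since the convergence then holds almost surely.

### 2.2 Admissible autoregressive functions

Write $\mathbb D_R=\{x\in\mathbb C:|x|<R\}$ and $\mathbb D=\mathbb D_1$. Roots are always counted with multiplicity.

A finite multiset of nonzero complex numbers is **admissible** if it is empty or satisfies the following conditions.

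- **(R1)** Exactly one element is a positive real number. Call it $x_0$.
- **(R2)** No element has modulus less than $x_0$.
- **(R3)** If $d$ elements have modulus $x_0$, the whole multiset is invariant under multiplication by $e^{2\pi i/d}$.

Let $g$ be a real rational function with $g(0)=1$ and no pole in $|x|\le1$. We call $g$ admissible if its roots in $\mathbb D$ form an admissible multiset.

A level $\tau\in(0,1)$ is **explosive** if $g_\tau$ has a root in $\mathbb D$. In that case $x_0(\tau)$ denotes the smallest modulus of its roots.

## 3 The exact root condition for CAViaR models

### 3.1 What non-explosiveness requires

**Theorem 1 (Necessary condition).** *If the DGP (1) satisfies Assumptions 1 and 2 and is non-explosive, then $g_\tau$ is admissible for every $\tau\in(0,1)$.*

**Proof.** See Appendix D.1. ∎

The proof first finds another level whose roots stay outside a disc containing the explosive roots of $g_\tau$. It then studies paths that move between these two levels. The gap between the two quantiles must remain nonnegative on all such paths, and this forces (R1)–(R3).

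### 3.2 Every admissible function occurs

**Theorem 2 (Construction).** *Let $g$ be admissible and let $\tau_0\in(0,1)$. There is a non-explosive DGP (1), of some finite orders $q$ and $r$, that satisfies Assumptions 1 and 2 and has*

$$g_u=g\quad\text{for all }u\ge\tau_0.$$

*Its conditional densities are bounded by one.*

*If $g$ has no root on the unit circle, there is also a strictly stationary and ergodic solution $y_t^*$ with $y_t-y_t^*\to0$ almost surely. This solution has a finite moment of some positive order. Any prescribed moment is finite if $\tau_0$ is close enough to one.*

**Proof.** See Appendix D.2. ∎

At the levels $u\ge\tau_0$, the additional lags enter through a common stable factor of $A_u$ and $B_u$. In the stationary solution this factor cancels. The low-order CAViaR equation defined by $g$ is then correctly specified at each of those levels.

Assumption 2 is essential to Theorem 1. If crossing is allowed, a simpler version of the construction realizes every $g$, admissible or not (Appendix D.2).

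Theorem 1 also reduces local explosiveness to one linear restriction, apart from the case of a root at one.

**Corollary 3.** *Under the conditions of Theorem 1, the level $\tau$ is explosive if $\sum_{i=1}^{q+r}\beta_i(\tau)>1$, and it is not explosive if $\sum_{i=1}^{q+r}\beta_i(\tau)<1$.*

**Proof.** See Appendix D.3. ∎

### 3.3 The cost of an explosive level

An explosive level constrains the other levels, the tails of $y_t$ and the lag order.

**Theorem 4.** *Under the conditions of Theorem 1, there is an endpoint $b\in\{0,1\}$ such that the following hold for every explosive level $\tau$.*

*(i) Every level $u$ between $\tau$ and $b$ is explosive, and $x_0(u)\le x_0(\tau)$.*

*(ii) If $\sup_t\mathbb E|y_t|^\kappa<\infty$ for some $\kappa>0$, then*

$$|b-\tau|\le x_0(\tau)^\kappa .$$

*This is sharp. Whenever $\tau,x_0\in(0,1)$ satisfy $1-\tau<x_0^\kappa$, some DGP meeting these conditions has $b=1$, $x_0(\tau)=x_0$ and bounded moments of order $\kappa$.*

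*(iii) If $z=|z|e^{i\varphi}\in\mathbb D$ is a root of $g_\tau$ with $0<|\varphi|\le\pi$, then*

$$\max(q,r)\ge c_*\,\frac{1-|z|}{|\varphi|},$$

*where $c_*>0$ is an absolute constant.*

**Proof.** See Appendix D.4. ∎

Part (i) rules out two explosive tails separated by a non-explosive level. It also rules out an explosive centre between non-explosive tails. Part (ii) shows that the condition of Hecq and Sun is necessary, except for roots on the unit circle, when all moments of $y_t$ are bounded. Part (iii) shows that the orders in Theorem 2 cannot be bounded in terms of the degree of $g$.

## 4 Examples

Table 1 applies Theorems 1 and 2.

*Table 1. Can $g$ occur at a level of a non-explosive DGP satisfying Assumptions 1 and 2?*

| $g(x)$ | Roots in $\mathbb D$ | Answer |
|---|---|---|
| $(1-3x)(1-2x+4x^2)$ | $1/3,\ e^{\pm i\pi/3}/2$ | Yes |
| $(1-9x^2)(1+4x^2)$ | $\pm1/3,\ \pm i/2$ | Yes |
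| $(1-3.01x)(1+3x)(1+2x)$ | $1/3.01,\ -1/3,\ -1/2$ | Yes |
| $(1-3x)(1+3x)(1+2x)$ | $\pm1/3,\ -1/2$ | No, by (R3) |
| $(1-3x)(1+9x^2)$ | $1/3,\ \pm i/3$ | No, by (R3) |
| $(1-2x)(1+3x)$ | $1/2,\ -1/3$ | No, by (R2) |
| $(1-1.01x)(1-1.02x)$ | $1/1.01,\ 1/1.02$ | No, by (R1) |

The third and fourth rows show that the set of possible functions is not closed. The fifth function divides $1-81x^4$. So dividing a polynomial $1-k(x)$ with nonnegative $k$ is not enough.

The cubic $(1-3x)(1-4x\cos\varphi+4x^2)$ is admissible for every $\varphi\in(0,\pi)$. By Theorem 4(iii), realizing it takes at least $c_*/(2\varphi)$ lags.

## 5 Conclusions

Under Assumptions 1 and 2, conditions (R1)–(R3) describe exactly the autoregressive functions that can occur at a quantile level of a non-explosive linear CAViaR process. A fitted function that violates them, beyond sampling error, points to an explosive process or to a failure of the model at some level.

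We have not determined the smallest orders that realize a given function. Specifications with nonlinear news terms such as $|y_{t-1}|$ are also not covered.

## Appendix A. Consequences of non-explosiveness

We write $F\succeq0$ if the power series $F$ has nonnegative coefficients. We use Pringsheim's theorem in the following form. If $F\succeq0$ is rational and has poles, their smallest modulus is itself a pole, and no pole of that modulus has higher order. This follows from $|F(x)|\le F(|x|)$.

Throughout this appendix the conditions of Theorem 1 hold, and $C$ is a constant that may change from line to line. Write $1-g_u(x)=\sum_{j\ge1}\psi_j(u)x^j$. By Assumption 1 and compactness, there is $\theta\in(0,1)$ with $|\psi_j(u)|\le C\theta^j$ for all $u$. Solving (1) gives

$$
f_t(u)=\omega_t(u)+\sum_{j=1}^t\psi_j(u)y_{t-j},
$$

where $\omega_t(u)$ is nonrandom and

$$|\omega_t(u)|\le\bar\omega(u):=C\Big(1+|\beta_0(u)|+\sum_{i=1}^q|f_{-i}(u)|\Big).$$

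The function $\bar\omega$ is integrable.

Let $Y$, $F_u$ and $\Omega_u$ be the generating functions of $y_t$, $f_t(u)$ and $\omega_t(u)$ over $t\ge0$. As formal power series,

$$
Y-F_u=g_uY-\Omega_u. \tag{2}
$$

The function $\Omega_u(x)$ is rational in $x$, holomorphic on $\mathbb D$, and continuous in $(u,x)$.

A *path* is any sequence $u_0,u_1,\ldots$ in $(0,1)$. Since $f_t(u)$ is continuous in $(u,u_0,\ldots,u_{t-1})$, Assumption 2 implies that $f_t$ is nondecreasing on every path.

**Lemma 5.** *Let $X_t\ge0$ be random variables with $e^{-\varepsilon t}X_t\to0$ in probability for all $\varepsilon>0$. Put $S_{-1}=1$ and $S_t=1+\sum_{j=0}^t\theta^{t-j}X_j$. If $X_t\le\xi_tS_{t-1}$ with $\xi_t\ge0$ and $\sup_t\mathbb E\xi_t<\infty$, then $\mathbb E\log S_t=o(t)$.*

**Proof.** We have $S_t=\theta S_{t-1}+1-\theta+X_t\le(1+\xi_t)S_{t-1}$. If $X_t\le(1-\theta)e^{\varepsilon t}$, then also $S_t\le\max(S_{t-1},2e^{\varepsilon t})$. So $L_t=\log\max(S_t,2e^{\varepsilon t})$ satisfies

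$$
L_t\le L_{t-1}+\varepsilon+\log(1+\xi_t)\,\mathbf 1\{X_t>(1-\theta)e^{\varepsilon t}\}.
$$

The variables $\log(1+\xi_t)$ are uniformly integrable, so the expectation of the last term tends to zero. Hence $\limsup_t \mathbb EL_t/t\le\varepsilon$ for every $\varepsilon>0$. ∎

Lemma 5 applies to $X_t=|y_t|$ with $\xi_t=C+\bar\omega(u_t)$. From now on, $S_t$ refers to this choice.

**Lemma 6.** *No point of $\mathbb D$ is a root of $g_u$ for all $u\in(0,1)$.*

**Proof.** Let $\Psi$ be the strictly lower triangular matrix with $\Psi_{t,s}=\psi_{t-s}(u_t)$ for $0\le s<t$, and let $G=(I-\Psi)^{-1}$. Then $y_t=\sum_{s\le t}G_{t,s}\omega_s(u_s)$, and $G$ does not depend on $u_0$.

Replacing $u_0$ by an independent copy $u_0'$ changes $y_t$ by $G_{t,0}\{f_0(u_0')-f_0(u_0)\}$. The factor in braces is almost surely nonzero. Hence $e^{-\varepsilon t}G_{t,0}\to0$ in probability for all $\varepsilon>0$.

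Let $\tilde u_0,\tilde u_1,\ldots$ be i.i.d. uniform, and define

$$\tilde G_0=1,\qquad \tilde G_n=\sum_{i<n}\tilde G_i\,\psi_{n-i}(\tilde u_i).$$

The identity $G(I-\Psi)=I$ shows that $G_{n,0}$ and $\tilde G_n$ have the same law. So Lemma 5 applies to $X_n=|\tilde G_n|$. The recursion also gives

$$
\sum_{i\le n}\tilde G_ix^ig_{\tilde u_i}(x)=1-\sum_{i\le n}\tilde G_i\sum_{j>n-i}\psi_j(\tilde u_i)x^{i+j}.
$$

At a common root $z\in\mathbb D$ the left side vanishes. Then $1\le C|z|^n\sum_{i\le n}\theta^{n-i}|\tilde G_i|$ for all $n$, which contradicts Lemma 5. ∎

**Lemma 7.** *Let $\tau$ be explosive and $x_0=x_0(\tau)$. Then $g_\tau(x_0)=0$ and $\Omega_\tau(x_0)\ne0$. Let $\sigma(\tau)$ be the sign of $\Omega_\tau(x_0)$. The function $u\mapsto\sigma(\tau)g_u(x_0)$ is nonincreasing and nonconstant. On any path with $\sigma(\tau)(u_t-\tau)\ge0$ for all $t\le T$,*

$$
CS_T\ge x_0^{-T}\big(|\Omega_\tau(x_0)|+|f_0(u_0)-f_0(\tau)|\big)-\frac{\bar\omega(\tau)}{1-x_0}, \tag{3}
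$$

*where $C$ does not depend on $\tau$ or $T$.*

**Proof.** Consider the path $(u_0,\tau,\tau,\ldots)$ and put $e=f_0(u_0)-f_0(\tau)$. As $u_0$ varies, $e$ covers a neighbourhood of zero. By (2), $Y=(\Omega_\tau+e)/g_\tau$. So for $u<u'$,

$$
F_{u'}-F_u=\Omega_{u'}-\Omega_u+\frac{(g_u-g_{u'})(\Omega_\tau+e)}{g_\tau}\succeq0. \tag{4}
$$

This function is holomorphic on $\mathbb D_{x_0}$. Let $z$ be a root of $g_\tau$ of modulus $x_0$. By Lemma 6, we can choose $u,u'$ with $g_u(z)\ne g_{u'}(z)$, and then $e$ so that (4) has a pole at $z$. Pringsheim's theorem gives $g_\tau(x_0)=0$.

Multiply (4) by $g_\tau(x)>0$ and let $x\uparrow x_0$. For all $u<u'$ and all small $e$,

$$\{g_u(x_0)-g_{u'}(x_0)\}\{\Omega_\tau(x_0)+e\}\ge0 .$$

By Lemma 6, the first factor is nonzero for some pair. Hence $\Omega_\tau(x_0)\ne0$, and the monotonicity follows.

For (3), let $h=g_\tau/(1-x/x_0)$. Its coefficients are $h_j=\sum_{i>j}\psi_i(\tau)x_0^{i-j}$, so $|h_j|\le C\theta^j$. Put $e_t=y_t-f_t(\tau)$. By (2),

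$$
\sum_{j=0}^Th_jy_{T-j}=x_0^{-T}\Big(\Omega_\tau(x_0)+\sum_{t\le T}e_tx_0^t\Big)-\sum_{t>T}\omega_t(\tau)x_0^{t-T}.
$$

On the stated paths, $\sigma(\tau)e_t\ge0$ for all $t\le T$. This gives (3). ∎

**Lemma 8.** *For every $R<1$, there is $u\in(0,1)$ such that $g_u$ has no root in $\mathbb D_R$.*

**Proof.** Otherwise every level is explosive with $x_0(\tau)<R$. The number $1/x_0(\tau)$ is the spectral radius of the companion matrix of $A_\tau-B_\tau$, so it is continuous in $\tau$. Thus $\Omega_\tau(x_0(\tau))$ is continuous and never zero, and $\sigma$ is constant. By symmetry we may take $\sigma=1$.

Choose $\tau_T\in(0,T^{-2})$ with $\bar\omega(\tau_T)\le T^2\int_0^1\bar\omega$. The event $\{u_0>1/2,\ u_1,\ldots,u_T\ge\tau_T\}$ has probability tending to $1/2$. On this event, for $T\ge2$, (3) gives

$$CS_T\ge R^{-T}\{f_0(1/2)-f_0(1/4)\}-O(T^2).$$

This contradicts $\mathbb E\log S_T=o(T)$. ∎

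## Appendix B. Paths between two quantile levels

This appendix is deterministic. We identify a sequence indexed by $t\ge0$ with its generating function.

Let $m$ be a real rational function, holomorphic on $\mathbb D_R$, with $m(0)=1$. A *policy* is a sequence $\lambda_t\in[0,1]$. Given a policy and a real sequence $c$, define

$$
s_t=c_t-\sum_{j=1}^tm_jw_{t-j},\qquad w_t=\lambda_ts_t,\qquad v_t=(1-\lambda_t)s_t. \tag{5}
$$

Then $v=c-mw$. We call $c$ *safe* if $s\succeq0$ for every policy. The policy $\lambda\equiv0$ shows that a safe sequence is nonnegative.

**Proposition 9.** *Suppose that some safe $c$ is rational, holomorphic on $\mathbb D_R$, and has $c_0>0$. Then the roots of $m$ in $\mathbb D_R$ form an admissible multiset. If this multiset is nonempty, then $m/(1-x/x_0)\succeq0$.*

**Proof.** Assume that $m$ has roots in $\mathbb D_R$, and let $x_0$ be their smallest modulus. Put $\gamma=1/m$ and

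$$\mathcal P=\{p:\ mp\text{ is safe}\}.$$

With $mp$ in place of $c$, system (5) becomes

$$w=p-\gamma v,\qquad s_t=p_t-\sum_{j=1}^t\gamma_jv_{t-j}.$$

For a fixed policy, $s_t$ is linear in $p_0,\ldots,p_t$. So $\mathcal P$ is a convex cone, closed under pointwise limits. The policy $\lambda\equiv1$ shows that its elements are nonnegative. Taking one step with $\lambda_0=1$ or with $\lambda_0=0$ shows that

$$
p\in\mathcal P\ \Longrightarrow\ (p_{t+1})_{t\ge0}\in\mathcal P\ \text{ and }\ (p_{t+1}-p_0\gamma_{t+1})_{t\ge0}\in\mathcal P. \tag{6}
$$

*Step 1: conditions (R1) and (R2).* Since $c/m\in\mathcal P$, (6) gives $c/m\succeq0$ and $(c-c_0)/m\succeq0$. Take a root of modulus $x_0$ and multiplicity $n$. At least one of these two functions has a pole of order $n$ there. By Pringsheim's theorem, $x_0$ is a root of multiplicity at least $n$.

Now take $\lambda_t=\mathbf 1\{t<T\}$. Then $w$ is a polynomial. The function $v=c-mw\succeq0$ is holomorphic on $\mathbb D_R$ and divisible by $x^T$, and $v(x_0)=c(x_0)>0$. A second root $x_1\in(x_0,R)$ would give

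$$c(x_1)=v(x_1)\ge(x_1/x_0)^Tc(x_0).$$

A multiple root at $x_0$ would give

$$x_0c'(x_0)=x_0v'(x_0)\ge Tc(x_0).$$

Both fail for large $T$. This proves (R1) and (R2). It also shows that all roots of modulus $x_0$ are simple.

*Step 2: the roots of modulus $x_0$.* Multiplying the $t$-th term of every sequence by $x_0^t$ preserves (5). So we may assume $x_0=1<R$.

Let $\mathcal Z$ be the set of roots on the unit circle. Let $\mathcal V$ be the finite-dimensional space of real sequences of the form $\sum_{\zeta\in\mathcal Z}a_\zeta\zeta^{-t}$, which we extend to $t\in\mathbb Z$. The coefficient $a_1$ is the Cesàro mean of the sequence.

Subtracting the poles on the circle gives $\gamma_t=\gamma_t^*+o(1)$ with $\gamma^*\in\mathcal V$. Every coefficient $a_\zeta$ of $\gamma^*$ is nonzero, so its translates span $\mathcal V$. Its mean is $\mu=-1/m'(1)>0$.

Put $K=\mathcal P\cap\mathcal V$, a closed convex cone. There are integers $n_l\to\infty$ with $\zeta^{n_l}\to1$ for all $\zeta\in\mathcal Z$. Suppose that $p\in\mathcal P$ and $p_t=p_t^*+o(1)$ with $p^*\in\mathcal V$. Shifting by $n_l+a$ and letting $l\to\infty$ shows that the translate $p^*_{\cdot+a}$ lies in $K$, for every $a\in\mathbb Z$.

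In particular, $K$ is translation invariant. Taking $p=c/m$ gives an element of $K$ with mean $\mu c(1)>0$. Averaging its translates shows that the constant sequence $\mathbf 1$ lies in $K$. The same observation and (6) give

$$
p\in K,\ t\in\mathbb Z\ \Longrightarrow\ p-p_t\,\gamma^*_{\cdot-t}\in K. \tag{7}
$$

We claim that $K$ contains every nonnegative element of $\mathcal V$. Suppose that it misses one. The segment from $\mathbf 1$ to that element leaves $K$ at a boundary point $p$ whose terms are all positive. Choose a nonzero linear functional $\ell$ on $\mathcal V$ with $\ell\ge0$ on $K$ and $\ell(p)=0$.

By (7), the sequence $b_t=\ell(\gamma^*_{\cdot-t})$ is nonpositive. Its mean is $\mu\ell(\mathbf 1)\ge0$. Hence $|b_t|$, and therefore $b_t^2$, has mean zero. Since $b$ is a finite trigonometric sum, Parseval's identity gives $b=0$. The translates of $\gamma^*$ span $\mathcal V$, so $\ell=0$. This contradiction proves the claim.

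Let $n$ be an integer with $\zeta^n\ne1$ for some $\zeta\in\mathcal Z$. The sequence $p_t=1-\operatorname{Re}\zeta^{t-n}$ lies in $K$ and has $p_n=0<p_0$. By (7) with $t=0$, we get $\gamma_n^*\le0$.

So $\gamma^*$ is nonpositive outside the subgroup $\{n:\zeta^n=1\text{ for all }\zeta\in\mathcal Z\}$. Its mean is positive, so this subgroup is $d\mathbb Z$ for some $d\ge1$. Then $\gamma^*$ has period $d$, and

$$\gamma_0^*>\sum_{n=1}^{d-1}|\gamma_n^*|.$$

Thus $\sum_{n=0}^{d-1}\gamma_n^*\zeta^n\ne0$ for every $d$-th root of unity $\zeta$. It follows that $\mathcal Z$ consists of all the $d$-th roots of unity.

By the claim, $\mathcal P$ contains the indicator of each residue class modulo $d$. Also, $\mathbf 1\in\mathcal P$ gives $m/(1-x)\succeq0$, which is the last assertion of the proposition.

*Step 3: the remaining roots.* Let

$$m_{[l]}(x)=d^{-1}\sum_{\zeta\in\mathcal Z}\zeta^{-l}m(\zeta x)$$

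be the part of $m$ with exponents congruent to $l$ modulo $d$. It vanishes on $\mathcal Z$, so $m_{[l]}/(1-x^d)$ is holomorphic on $\mathbb D_R$. Put $M=(m_{[i-j]})_{0\le i,j<d}$, so that $M(0)=I$. Splitting each sequence into its $d$ residue classes turns $v=m(p-w)$ into

$$\mathbf v=M(\mathbf p-\mathbf w).$$

Fix a set $J$ of classes and a class $i\notin J$. We use two choices of $p$ and of the policy.

First, let $p$ be the indicator of a class $j\in J$. Take $\lambda_t=1$ when $t\ne j$ lies in a class of $J$, and $\lambda_t=0$ otherwise. Then $\mathbf p-\mathbf w$ vanishes outside $J$, and $\mathbf v_J=x^j\mathbf e_j$, where $\mathbf e_j$ is a unit vector. Since $\mathbf v_i\succeq0$ for each such $j$,

$$
M_{iJ}M_{JJ}^{-1}\succeq0\quad\text{entrywise}. \tag{8}
$$

Second, let $p$ be the indicator of class $i$. Take $\lambda_t=1$ on the classes of $J$, and $\lambda_t=0$ otherwise. Then $\mathbf v_J=0$. The vector $\mathbf p-\mathbf w$ vanishes outside $J\cup\{i\}$, and its $i$-th entry is $x^i/(1-x^d)$. Since $\mathbf v_i\succeq0$,

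$$
\frac{m_{[0]}-M_{iJ}M_{JJ}^{-1}M_{Ji}}{1-x^d}\succeq0. \tag{9}
$$

With $J$ empty, (9) gives $\nu:=m_{[0]}/(1-x^d)\succeq0$, so $\nu\ge1$ on $[0,R)$. With $J$ a singleton, (8) shows that every entry of $\widetilde M=M/m_{[0]}$ has nonnegative coefficients. These entries have no pole on $[0,R)$. By Pringsheim's theorem, they are holomorphic on $\mathbb D_R$.

Let $\delta_n$ be the leading principal minor of $\widetilde M$ of order $n$, so that $\delta_1=1$. Suppose that $\delta_n$ has no root in $\mathbb D_R$, where $n<d$. With $J=\{0,\ldots,n-1\}$ and $i=n$,

$$
\delta_{n+1}=\delta_n(1-\alpha),\qquad\alpha=\widetilde M_{iJ}\widetilde M_{JJ}^{-1}\widetilde M_{Ji}.
$$

The function $\alpha$ is holomorphic on $\mathbb D_R$, and $\alpha\succeq0$ by (8). By (9), $\nu(1-\alpha)\succeq0$, and its constant term is one. So $\alpha<1$ on $[0,R)$, and $|\alpha(x)|\le\alpha(|x|)<1$ on $\mathbb D_R$. Thus $\delta_{n+1}$ has no root there either.

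By induction, $\widetilde M$ is invertible throughout $\mathbb D_R$. All its row sums equal $m/m_{[0]}$, which is therefore holomorphic and nonzero there. So $m$ has the same roots in $\mathbb D_R$ as $m_{[0]}$, a function of $x^d$. This proves (R3). ∎

## Appendix C. A multiplier with no roots in a given disc

We use the theorem of Pólya (1928) in one variable. If a real polynomial $h$ is positive on $[0,\infty)$, then for large $a$ all coefficients of $(1+x)^ah(x)$, up to its degree, are strictly positive. The exponential factor below generalizes the Weierstrass elementary factor, which gives the required signs when $P=1-x$ (Rudin, 1987, proof of Lemma 15.8).

**Lemma 10.** *Let $P$ be a real polynomial with $P(0)=1$ and a simple root $x_0>0$. Suppose that every other root has modulus greater than $x_0$ and is not a positive real number. For every $R>0$, there is a real polynomial $Q$ with $Q(0)=1$ and no root in $|x|\le R$ such that $1-PQ\succeq0$.*

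**Proof.** Rescale so that $x_0=1$, and write $P=(1-x)h$. Then $h$ is positive on $[0,\infty)$ and has no root in $|x|\le1+2\eta$, for some $\eta>0$.

*Step 1: normalization.* Let $\phi_0$ be a Taylor polynomial of $-\log h$ of high degree, and put $Q_0=\sum_{j=0}^{2n}\phi_0^j/j!$ with $n$ large. Then $Q_0(0)=1$, $Q_0$ has no root in $|x|\le R$, and $hQ_0$ is as close to one as we wish on $|x|\le1+2\eta$. Taylor polynomials of the exponential of even degree are positive on $\mathbb R$, so $Q_0$ is positive on $[0,\infty)$.

Replacing $h$ by $hQ_0$, we may therefore assume that $|h'/h|<1$ on $|x|\le1+\eta$. Cauchy's estimates then give

$$
-\frac{P'}{P}=\sum_{j\ge0}(1+\epsilon_j)x^j,\qquad|\epsilon_j|<(1+\eta)^{-j}.
$$

*Step 2: an entire multiplier.* By Pólya's theorem, choose $\Pi=((1+x)/2)^a$ so that $h\Pi$ has strictly positive coefficients. For $n\ge1$, define the polynomial

$$
\chi=\sum_{j<n}(1+\epsilon_j)x^j+x^n\frac{1-\Pi}{1-x}.
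$$

The coefficients of $(1-\Pi)/(1-x)$ are binomial tail probabilities. So $\chi\succeq0$ and $\chi(0)>0$. Direct substitution gives

$$
-P'-P\chi=x^n(h\Pi+\Delta_n),\qquad\Delta_n=P\sum_{j\ge0}\epsilon_{n+j}x^j .
$$

Since $x^n\Delta_n=-(1-x)h'-P\sum_{j<n}\epsilon_jx^j$, the series $\Delta_n$ is a polynomial of degree at most $\deg h$. Its coefficients tend to zero as $n\to\infty$. Fix $n$ so large that $h\Pi+\Delta_n$ has strictly positive coefficients.

Put $\phi(x)=\int_0^x\chi$ and $F=Pe^\phi$. Every coefficient of $e^\phi$ is positive, and $-F'=x^n(h\Pi+\Delta_n)e^\phi$. Hence

$$F=1-\sum_{j>n}k_jx^j\qquad\text{with }k_j>0\text{ for all }j>n.$$

*Step 3: a polynomial multiplier.* Let $F_l$ be the Taylor polynomial of $F$ of degree $l$. Since $P(0)\ne0$, there is a unique real polynomial $E_l$ of degree less than $\deg P$ such that $P$ divides $F_l+x^{n+1}E_l$.

The polynomial $E_l$ depends linearly on the values of $F_l$ at the roots of $P$, and on its derivatives of order below the multiplicities. These tend to zero, so $E_l\to0$. Therefore

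$$Q_l=(F_l+x^{n+1}E_l)/P\longrightarrow e^\phi$$

uniformly on large circles, and hence on discs. For large $l$, the polynomial $Q_l$ has no root in $|x|\le R$. It has $Q_l(0)=1$. Also $1-PQ_l\succeq0$, because the correction changes only a fixed finite set of the positive coefficients $k_j$. ∎

## Appendix D. Proofs of the main results

### D.1 Proof of Theorem 1

Let $\tau$ be explosive. Choose $R<1$ so that $\mathbb D_R$ contains all roots of $g_\tau$ in $\mathbb D$. By Lemma 8, some $g_u$ has no root in $\mathbb D_R$. Then $m=g_\tau/g_u$ is holomorphic on $\mathbb D_R$ and has the same roots there as $g_\tau$.

Suppose that $u<\tau$. If $u>\tau$, reverse the signs of $s$, $w$, $v$ and $c$ below. Put

$$
s_t=f_t(\tau)-f_t(u),\qquad w_t=y_t-f_t(u),\qquad v_t=f_t(\tau)-y_t.
$$

Given any policy, the intermediate value theorem provides a path with $u_t\in[u,\tau]$ and $w_t=\lambda_ts_t$ for all $t$. By (2), $w=g_uY-\Omega_u$ and $v=\Omega_\tau-g_\tau Y$. Hence

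$$v=c-mw,\qquad c=\Omega_\tau-m\Omega_u .$$

These sequences therefore solve (5). Quantiles do not cross on any path, so $c$ is safe. It is rational and holomorphic on $\mathbb D_R$, and $c_0=f_0(\tau)-f_0(u)>0$. Proposition 9 completes the proof. ∎

### D.2 Proof of Theorem 2

*The model.* By (R3), we can write

$$g(x)=P(x^d)N(x)/A(x),$$

where $P$, $N$ and $A$ are real polynomials with constant term one. Here $P(x^d)$ carries the roots in $\mathbb D$, $N$ has no root in $\mathbb D$, and $A$ has no root in $|x|\le1$.

If $g$ has no root in $\mathbb D$, take $d=1$ and $P=Q=1$. Otherwise (R1)–(R3) show that $P$ satisfies Lemma 10, and we take $Q$ from that lemma with $R=1$. In both cases, put

$$k(x)=1-P(x^d)Q(x^d)\succeq0.$$

Let $\lambda(u)$ be zero on $[0,\tau_0^2]$, one on $[\tau_0,1]$, and linear in between. Define (1) by

$$
A_u(x)=A(x)Q(x^d),\qquad B_u=A_u-\{1-\lambda(u)k\}N,\qquad\beta_0(u)=uA_u(1),
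$$

with $y_t=0$ and $f_t(u)=u$ for $t<0$. Assumption 1 holds, and $\omega_t(u)=u$. Moreover $g_u=\{1-\lambda(u)k\}N/A_u$, which equals $g$ for $u\ge\tau_0$.

*Monotonicity.* The polynomial $A_u$ does not depend on $u$. Let $w_t$ be the coefficients of $(N/A_u)Y$, with $w_t=0$ for $t<0$. By (2),

$$f_t(u)=y_t-w_t+u+\lambda(u)\sum_{j\ge1}k_jw_{t-j}.$$

Setting $u=u_t$ gives

$$
w_t=u_t+\lambda(u_t)\sum_{j\ge1}k_jw_{t-j}. \tag{10}
$$

By induction, $w_t\ge0$. Hence $f_t(u')-f_t(u)\ge u'-u$ for $u<u'$. This proves Assumption 2 and the bound on the conditional densities.

*Non-explosiveness.* Let $n=\max(1,\deg k)$. A *reset* is a run of $n$ consecutive draws in $(0,\tau_0^2]$. During a reset $w_t=u_t$, so (10) forgets everything before it.

Let $\ell_t$ be the time elapsed since the end of the last reset, or $t+1$ if there has been none. Then

$$|w_t|\le\Big(1+\sum_j|k_j|\Big)^{\ell_t}.$$

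The variables $\ell_t$ have geometrically decaying tails, uniformly in $t$. Thus $\sup_t\mathbb E|w_t|^\delta<\infty$ for some $\delta\in(0,1]$. The coefficients of $A_u/N$ grow at most polynomially, and so does $\mathbb E|y_t|^\delta$. The DGP is therefore non-explosive.

This paragraph does not use the signs of the $k_j$. If crossing is allowed, it applies to any $g$ with $d=1$ and $Q=1$, as claimed in Section 3.2.

*Stationarity.* Extend $(u_t)$ to $t\in\mathbb Z$, and run (10) from the most recent reset. This defines a stationary and ergodic sequence $w_t^*$ with a finite moment of order $\delta$. It agrees with $w_t$ after the first reset in nonnegative time.

If $N$ has no root on the unit circle, the coefficients $a_j$ of $A_u/N$ decay geometrically. Then $y_t^*=\sum_{j\ge0}a_jw_{t-j}^*$ is a stationary and ergodic solution of (1). It has a finite moment of order $\delta$, and $y_t-y_t^*\to0$ almost surely.

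Finally, for $\kappa\ge1$, (10) and Minkowski's inequality give

$$
\|w_t\|_\kappa\le1+(1-\tau_0^2)^{1/\kappa}k(1)\max_{s<t}\|w_s\|_\kappa .
$$

The polynomial $k$ does not depend on $\tau_0$. For $\tau_0$ close to one, these norms are therefore bounded. The same then holds for $w_t^*$, by Fatou's lemma, and for $y_t^*$. ∎

### D.3 Proof of Corollary 3

We have $g_\tau(1)=\{1-\sum_{i=1}^{q+r}\beta_i(\tau)\}/A_\tau(1)$ and $A_\tau(1)>0$. If $g_\tau(1)<0$, then $g_\tau$ has a root in $(0,1)$. If $\tau$ is explosive, (R1) gives $g_\tau<0$ on $(x_0(\tau),1)$, so $g_\tau(1)\le0$. ∎

### D.4 Proof of Theorem 4

*(i)* We first show that all explosive levels have the same sign $\sigma$. Let $\tau$ and $\tau'$ be explosive, with positive roots $x_0$ and $x_0'$. If $x_0=x_0'$, the signs agree by Lemma 7. Otherwise, by (R1), both differences

$$g_{\tau'}(x_0)-g_\tau(x_0)\qquad\text{and}\qquad g_{\tau'}(x_0')-g_\tau(x_0')$$

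have the sign of $x_0'-x_0$. The functions $u\mapsto g_u(x_0)$ and $u\mapsto g_u(x_0')$ cannot then be monotone in opposite directions. Again the signs agree.

Put $b=1$ if the common sign is positive, and $b=0$ otherwise. For $u$ between $\tau$ and $b$, Lemma 7 gives $g_u(x_0(\tau))\le0$. So $g_u$ has a root in $(0,x_0(\tau)]$.

*(ii)* With probability $|b-\tau|^{T+1}$, all of $u_0,\ldots,u_T$ lie between $\tau$ and $b$. For large $T$, (3) bounds $S_T$ on this event from below by a positive multiple of $x_0(\tau)^{-T}$. The moment assumption gives $\sup_T\mathbb ES_T^\kappa<\infty$. Hence $|b-\tau|\,x_0(\tau)^{-\kappa}\le1$.

For sharpness, choose $\eta\in(0,\tau)$ with $1-\tau+\eta<x_0^\kappa$. Let $\lambda$ be zero on $[0,\tau-\eta]$, one on $[\tau,1]$, and linear in between. The DGP

$$y_t=u_t+x_0^{-1}\lambda(u_t)y_{t-1},\qquad y_{-1}=0,$$

satisfies Assumptions 1 and 2. It has $b=1$ and $x_0(\tau)=x_0$. Its moments of order $\kappa$ are bounded, because $\mathbb E\{\lambda(u_t)/x_0\}^\kappa<1$.

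*(iii)* Take $R$ and $m$ as in Appendix D.1, and put $H=m/(1-x/x_0(\tau))$. By Proposition 9, $H\succeq0$. Since $H(z)=0$ and $|1-e^{ij\varphi}|\le j|\varphi|$,

$$H(|z|)=\big|H(|z|)-H(z)\big|\le|\varphi|\,|z|\,H'(|z|).$$

For a series with nonnegative coefficients, $xH'(x)/H(x)$ is nondecreasing. As $R<1$, it follows that $H'/H\ge1/|\varphi|$ on $[|z|,R)$. With $\delta=(R-|z|)/2$,

$$
\frac1\delta\int_{|z|}^{|z|+\delta}\log\frac{H(x+\delta)}{H(x)}\,dx\ge\frac{\delta}{|\varphi|}.
$$

The rational function $H$ has at most $4\max(q,r)$ roots and poles in total. After a change of scale, each contributes at most

$$
C_0=\sup_{a\in\mathbb C}\left|\int_0^1\log\left|\frac{x+1-a}{x-a}\right|dx\right|
$$

to the left side. The constant $C_0$ is finite, because the integral is continuous in $a$ and tends to zero as $|a|\to\infty$. Hence $4C_0\max(q,r)\ge(R-|z|)/(2|\varphi|)$. Letting $R\uparrow1$ proves the bound with $c_*=1/(8C_0)$. ∎
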